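# Which Dynamical Correlators Have Shadows? A Two-Operator Threshold for Learning Quantum Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** At constant accuracy, $O(n)$ echo experiments determine every out-of-time-ordered correlator (OTOC) of a fixed Heisenberg operator on $n$ qubits. We determine how far this saving extends. To any list of $M$ infinite-temperature $m$-point Pauli correlators at given times we attach a packing number $\nu$, the size of the largest sublist whose members differ pairwise in at least three operators. For fixed $m$, shadows of vectorized operators estimate the list with $O(\nu\log M)$ queries. We prove that, at small constant accuracy, every quantum algorithm needs $\Omega(\min\{\nu^{1/6},2^{n/4}\})$ queries. The bound holds for closed systems and allows unlimited ancillas, quantum memory, and controlled, reversed or transposed evolution. A list can therefore be learned with polynomially many queries exactly when polynomially many operator shadows cover it. In particular, learning all second-order OTOCs, all three-point functions, or all OTOCs with both operators free takes exponentially many queries. For these three families we also determine, up to a logarithm, the cost of checking predictions for any list with $\nu\le2^{n/2}$.

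## I. Introduction

A many-body experiment can be asked exponentially many questions, but it can be repeated only a modest number of times. For quantum states this is often no obstacle, since shadow tomography and classical shadows answer many questions from few copies [3–5]. For dynamics the natural questions are multi-time correlators, and the standard method gives each correlator its own circuit.

Chiew, Angrisani and Holmes [1], building on [2], showed that much of this cost can be avoided. They treat a Heisenberg operator $O(t)$ as a state on $2n$ qubits, and obtain all of its two-point functions and OTOCs from $O(n)$ queries. Using strongly depolarizing channels, they also show that learning all OTOCs this way requires ancillas and quantum memory. This raises the question of what can be done once those resources are free. Is there a shadow for the second-order OTOCs measured in recent experiments [6]? Is there one for three-point functions, or for OTOCs in which $O$ varies too?

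We answer this for every list of Pauli correlators with a given time pattern. Our first result extends the vectorized approach: one shadow handles any family in which at most two operator insertions vary. Our second and main result is a converse. No quantum algorithm does more than polynomially better, up to a factor $\log M$, than splitting the list into such families. The answer to all three questions above is no. For example, all first-order OTOCs of $O(t)$ cost $O(n)$ queries, while all second-order OTOCs cost $\Omega(2^{n/4})$ for any additive error below 1.

| Correlators | $\nu$ | Estimation | Certification | Lower bound for both |
|---|---|---|---|---|
| OTOCs, $O$ fixed | $1$ | $O(\log M)$ [1] | $O(\log M)$ | |
| OTOCs of order $k\ge2$, $O$ fixed | $M$ | $O(M\log M)$ | $O(\sqrt M\log M)$ | $\Omega(\sqrt M)$ |
| Diagonal OTOCs, any set of pairs $(O,P)$ | largest matching | $O(\nu\log M)$ | $O(\sqrt\nu\log M)$ | $\Omega(\sqrt\nu)$ |
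| Three-point functions | $\nu$ | $O(\nu\log M)$ | $O(\sqrt\nu\log M)$ | $\Omega(\sqrt\nu)$ |
| Any $m$-point list | $\nu$ | $O(\nu\log M)$ | $O(\sqrt\nu\log M)$ | $\Omega(\nu^{1/6})$ |

*Table I. Query bounds from Theorems 1 and 2, at fixed order and small constant accuracy. Each bound holds for every list of the stated type. Lower bounds are capped at $2^{n/4}$.*

Earlier algorithms for many correlators let two operators vary [1, 7], or fix the operators and vary the pattern of commutators [8]. Earlier lower bounds withhold a resource, such as ancillas, memory or time reversal [1, 7–9], or ask for predictions on arbitrary input states [10]. Ours concern only normalized traces of Pauli operators and withhold none of these resources.

The closest techniques come from cryptography. The Even–Mansour cipher, with two key insertions, is broken by Simon's algorithm [11], while its two-round version, with three insertions, is secure against quantum queries [12]. Ananth, Bostanci, Gulati and Lin [13] proved the analogous security statement for a Haar-random unitary and three independent uniform keys. Their theorem is the qualitative precursor of our Theorem 4, and we follow their strategy of comparing two path-recording purifications [14] query by query. Correlators require more, because their operators repeat and come from an arbitrary list. Theorem 4 allows arbitrarily correlated keys, includes transposed and conjugated queries, and matches Grover search.

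## II. Framework

Let $H$ be an unknown $n$-qubit Hamiltonian and $P(t)=e^{iHt}Pe^{-iHt}$. Write $\tau$ for the trace divided by the dimension. Fix real times $t_1,\dots,t_m$ with $\Delta_j=t_j-t_{j+1}\neq0$, where indices are taken modulo $m$. A tuple $\mathbf P=(P_1,\dots,P_m)$ of non-identity Pauli strings defines the correlator

$$C_{\mathbf P}=\tau\big(P_1(t_1)\cdots P_m(t_m)\big)=\tau\big(P_1e^{-iH\Delta_1}\cdots P_me^{-iH\Delta_m}\big).\tag{1}$$

Every nonconstant Pauli correlator takes this form, up to a phase, after deleting identities and merging neighbors at equal times. We call the $m$ positions *slots*. The OTOC of order $k$ is $\tau((O(t)P)^{2k})$, which has $4k$ slots.

A *list* $S$ is a set of $M\ge2$ such tuples. A *packing* is a subset in which any two tuples differ in at least three slots, and $\nu=\nu(S)$ is the largest size of a packing.

A *query* applies $e^{-iHs}$ or $e^{-iH^Ts}$ for any real $s$. Both choices may be made by a control register. This includes inverses, transposes, conjugates and controlled evolution, and the echo used in [1] costs two queries. The learner has unlimited ancillas, memory, adaptivity and computation.

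We consider two tasks, each to be solved with probability at least $2/3$ for every $H$.

- **Estimation.** Output all $C_{\mathbf P}$, $\mathbf P\in S$, to additive error $\epsilon$.
- **Certification.** Given predictions $y_{\mathbf P}$, accept if $|C_{\mathbf P}-y_{\mathbf P}|\le\epsilon$ for all $\mathbf P\in S$, and reject if $|C_{\mathbf P}-y_{\mathbf P}|\ge4\epsilon$ for some $\mathbf P\in S$.

Estimation solves certification, so lower bounds for certification apply to both.

The vectorization of a unitary $A$ is $|A\rangle\!\rangle=(A\otimes\mathbb I)|\mathbb I\rangle\!\rangle$, where $|\mathbb I\rangle\!\rangle$ is the maximally entangled state. It satisfies $\langle\!\langle A|B\rangle\!\rangle=\tau(A^\dagger B)$ and $(P\otimes Q^T)|A\rangle\!\rangle=|PAQ\rangle\!\rangle$.

## III. Algorithms

A vectorized operator has two open legs, and a Pauli operator can be inserted on each after the queries are finished. The following is a direct extension of the method of [1, 2].

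**Theorem 1 (Covering by operator shadows).** *Any list can be estimated with $O(m^3\nu\log M/\epsilon^4)$ queries and certified with $O(m^2\sqrt\nu\log M/\epsilon^4)$ queries.*

*Proof.* Every tuple of $S$ agrees, outside some pair of slots, with a member of a maximal packing. So $S$ splits into $g\le\min\{m^2\nu,M\}$ groups, in each of which only two slots $i,j$ vary.

Within a group, $C_{\mathbf P}=\tau(P_iAP_jB)$, where $A$ and $B$ are fixed products of evolutions and Paulis. With $m$ queries we prepare

$$|\Psi\rangle=\tfrac1{\sqrt2}\big(|0\rangle|B^\dagger\rangle\!\rangle+|1\rangle|A\rangle\!\rangle\big).$$

The real and imaginary parts of $C_{\mathbf P}$ are the expectations of $\sigma^x\otimes P_i\otimes P_j^T$ and $\sigma^y\otimes P_i\otimes P_j^T$ in this state. By Pauli shadow tomography (Fact 1 in Appendix A), $O(\log M/\epsilon^4)$ copies estimate the whole group with failure probability at most $1/(100M)$. Doing this for every group solves estimation.

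For certification, pick a random group, estimate it, and raise a flag if some estimate differs from its prediction by more than $5\epsilon/2$. The flag has probability at most $1/(100g)$ on instances to be accepted and at least $1/(2g)$ on instances to be rejected. Amplitude estimation [17] separates these cases with $O(\sqrt g)$ coherent runs. This nesting is analogous to the Grover-meets-Simon attack [18]. ∎

## IV. Learning lower bounds and exponential separations

***Lower bounds for every list.*** Our main theorem shows that the packing number obstructs all algorithms.

**Theorem 2 (Query lower bound).** *Fix $m\ge3$ and $0<\epsilon\le12^{-m}/5$, and let $n$ be sufficiently large in terms of $m$ and $\epsilon$. For all times as above and every list $S$, certification requires*

$$\Omega\big(\min\{\nu^{1/6},\,2^{n/4}\}\big)$$

*queries. If $S$ has a sublist of size $r$ on which three of the slots each take $r$ distinct values, it requires $\Omega(\min\{\sqrt r,2^{n/4}\})$ queries. The implied constants depend only on $m$.*

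*Proof sketch.* The full proof is in Appendix C. We divide the slots into three intervals, each of which is hard to guess on a large sublist. We then build a Hamiltonian from $m$ random unitaries and a clock of $2m$ qubits. One algebraic relation among the unitaries shifts a secretly chosen correlator by a constant. Theorem 4 below shows that the relation cannot be detected. ∎

**Corollary 1 (Characterization).** *Fix $m\ge3$. A sequence of $m$-point lists $S_n$ can be estimated to every constant accuracy with $\mathrm{poly}(n)$ queries if and only if $\nu(S_n)\le\mathrm{poly}(n)$.*

This follows from Theorems 1 and 2, since $\log M=O(mn)$.

**Corollary 2 (Tight bounds).** *Let $S$ be any list of three-point functions, any list of diagonal OTOCs $\tau(O(t)PO(t)P)$, or any list of OTOCs of a fixed order $k\ge2$ with $O$ fixed. With $\epsilon$ and $n$ as in Theorem 2 and $\nu\le2^{n/2}$, certification takes $\Omega(\sqrt\nu)$ and $O(\sqrt\nu\log M)$ queries.*

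Indeed, two members of a packing differ in all three slots in the first case, in all four slots in the second, and in the $2k$ slots holding $P$ in the third. So the second part of Theorem 2 applies with $r=\nu$. When the operators range over all Pauli strings, each family has $\nu\ge4^n-1$ and needs $\Omega(2^{n/4})$ queries.

***Second-order OTOCs.*** For this family the restriction to small $\epsilon$ can be removed, and the shadow may be an arbitrary quantum state.

**Theorem 3 (No shadows for second-order OTOCs).** *Let $n\ge4$ and $t\ne0$. Fix a Pauli string $O\ne\mathbb I$ and any set of $M$ Pauli strings other than $\mathbb I$ and $O$. A learner makes $T$ queries and keeps a quantum state. It is then told one $P$ from the set, and must estimate $\tau((O(t)P)^4)$ to error less than $1$ with probability at least $2/3$. Then $T=\Omega(\min\{\sqrt M,2^{n/4}\})$, with an absolute constant.*

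The proof is in Appendix D. The set may consist of low-weight operators. Single-site probes $P$ already require $\Omega(\sqrt n)$ queries, whereas their first-order OTOCs require $O(\log n)$ [1].

***Hidden relations among random unitaries.*** Both theorems rest on the following result. Here a query to $N\times N$ unitaries $U_j$ applies one of $\mathbb I,U_j,U_j^\dagger,U_j^T,\bar U_j$, selected by a control register.

**Theorem 4 (Hidden triangle).** *Let $\kappa$ be a random variable with finitely many values. Let $K_1,K_2,K_3$ be unitaries depending on $\kappa$, and put*

$$\gamma=\max_j\big\|\,\mathbb E_\kappa|K_j\rangle\!\rangle\langle\!\langle K_j|\,\big\|.$$

*Let $\rho_0$ be the average final state of a $T$-query algorithm on independent Haar-random $U_1,U_2,U_3$. Let $\rho_\kappa$ be the average final state when $U_3$ is instead determined by $K_1U_1K_2U_2K_3U_3=\mathbb I$. Then*

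$$\mathbb E_\kappa\|\rho_\kappa-\rho_0\|_1=O\big(T\sqrt\gamma+T^2/\sqrt N\big).$$

If each key is uniform over $M$ Pauli strings, then $\gamma=1/M$. This holds even if the three keys are equal, in which case Grover search detects the relation with $O(\sqrt M)$ queries.

*Proof sketch.* The full proof is in Appendix B. We represent the two experiments on the same bosonic Fock space, where their query operators differ by three explicit terms. Each term acts only when the query register is entangled with a recorded index through one of the keys. The register can be entangled in this way through essentially only one of several orthogonal keys at a time. So each query contributes $O(\sqrt\gamma)$, up to finite-size errors, to a hybrid argument [16]. ∎

## V. Discussion

The reach of operator shadows is the reach of simultaneous estimation itself, up to polynomial factors. Two operators can be chosen after the experiment, and a third must be searched for during it. This limit holds for closed systems and survives all the resources considered in [1].

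Three limitations should be stated.

1. The characterization of estimation is only polynomially tight. For $M\le2^{n/2}$ second-order OTOCs, the cost lies between $\sqrt M$ and $M\log M$.
2. We have not optimized the cap $2^{n/4}$ or the dependence on $\epsilon$.
3. The hard Hamiltonians are nonlocal. Some such feature is needed for an exponential query bound, since a local Hamiltonian can be learned outright. In Theorem 3, however, the correlator equals $\pm1$ for every choice of the free unitaries. They may therefore be drawn from any ensemble, including an efficiently implementable one, that the learner cannot distinguish from Haar measure with $O(T)$ queries of the above kinds.

---

# Appendix

## A. Preliminaries

### 1. Known results

**Fact 1** ([5], Theorem 2). Any $M$ Pauli expectations of a state can be estimated to error $\epsilon$, with failure probability $\delta$, from $O(\log(M/\delta)/\epsilon^4)$ copies.

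**Fact 2** (Schur–Weyl duality for traceless tensors [19]). Let $N\ge p+q$. In the representation $U^{\otimes p}\otimes\bar U^{\otimes q}$, call a tensor *traceless* if every contraction of a $U$ factor with a $\bar U$ factor annihilates it. Under $\mathrm U(N)\times S_p\times S_q$, the traceless tensors decompose as

$$\bigoplus_{\lambda\vdash p,\ \mu\vdash q}\mathcal V_{\lambda\mu}\otimes\mathcal S_\lambda\otimes\mathcal S_\mu.$$

Here $\mathcal V_{\lambda\mu}$ is irreducible with highest weight $(\lambda_1,\lambda_2,\dots,0,\dots,-\mu_2,-\mu_1)$, and $\mathcal S_\lambda$ is the Specht module, whose dimension we denote by $s_\lambda$.

**Fact 3** ([20], Corollary 17). Let $\phi$ be a real function of independent Haar-random $N\times N$ unitaries that is $\beta$-Lipschitz for the $\ell_2$ sum of Frobenius distances. Then $\Pr[|\phi-\mathbb E\phi|\ge a]\le2\exp(-\Omega(Na^2/\beta^2))$.

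### 2. A Fock space of matrix variables

In Appendices A and B all implied constants are absolute. The integer $d\ge1$ is a degree bound, and $d^2/N$ is assumed smaller than a suitable constant.

A *matrix variable* is an $N\times N$ matrix of independent indeterminates. Given several, let $\mathcal F$ be the space of holomorphic polynomials in their entries. Its inner product is $\mathbb E[\bar fg]$, with the entries independent complex Gaussians of variance $1/N$. The adjoint of multiplication by an entry is $1/N$ times differentiation by that entry.

States will be polynomials with values in $\mathbb C^N\otimes(\text{workspace})$. A matrix variable $Z$ acts on them by $f\mapsto Zf$. We denote the adjoint of this operator by a star:

$$(Z^*f)_x=\frac1N\sum_y\frac{\partial f_y}{\partial Z_{yx}}.$$

Replacing $Z$ by $Z^T$, or multiplying it on either side by a constant unitary, is a unitary change of coordinates and gives another matrix variable. We write $X\approx Y$ if $\|(X-Y)f\|=O(d/N)\|f\|$ whenever $\deg f\le d$.

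**Lemma 1.** *Let $Z,Z'$ be equal or independent matrix variables, and let $K$ be a constant unitary. On polynomials of degree at most $d$,*

$$\|Z^*KZ'-\delta_{ZZ'}\tau(K)\|\le d/N.$$

*Proof.* By the product rule,

$$(Z^*KZ'f)_x=\delta_{ZZ'}\tau(K)f_x+\frac1N\sum_{y,y',x'}K_{yy'}\,Z'_{y'x'}\frac{\partial f_{x'}}{\partial Z_{yx}}.$$

Identify homogeneous polynomials of degree $s$ with symmetric $s$-tensors over the orthonormal basis $|Z,y,x\rangle$. Then $Z'_{y'x'}\,\partial/\partial Z_{yx}$ is the sum, over the $s$ factors, of $|Z',y',x'\rangle\langle Z,y,x|$.

The last term is therefore $1/N$ times a sum of $s$ operators. Each changes the label $Z$ to $Z'$ in one factor, applies $K^T$ to its row index, and swaps its column index with the query register. Each has norm at most 1 and preserves the degree. ∎

In particular, $Z^*Z'\approx\delta_{ZZ'}$. For two independent matrix variables define

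$$V(A,B)=A(1-BB^*)+(1-AA^*)B^*.\tag{A1}$$

Then $V(A,B)^*=V(B,A)$. Expanding with Lemma 1 gives $V^*V\approx1-BAA^*B^*$, so

$$\|V(A,B)f\|\le(1+O(d/N))\|f\|\qquad(\deg f\le d).\tag{A2}$$

### 3. Path recording

Equation (A1) is the path-recording operator of Ma and Huang [14] without its distinctness constraints. Transposed and conjugated queries were treated in [15]. We give a direct proof of the version needed here.

Let $E:\mathcal F\to L^2(\mathrm U(N))$ be evaluation, $(Ef)(U)=f(U,U^\dagger)$. Let $\mathcal I$ be the ideal generated by the entries of $AB$ and $BA$. Put $\mathcal H=\mathcal I^\perp$, with orthogonal projector $\Pi$. Both spaces are graded by the degrees in $A$ and in $B$.

A homogeneous element of $\mathcal I$ has the same evaluation as a polynomial of lower degree. By induction, $E\mathcal F_{\le d}=E\mathcal H_{\le d}$.

**Lemma 2.** *If $f\in\mathcal H$ is homogeneous, then $Ef$ is orthogonal to the evaluation of every polynomial of lower degree. For $f,g\in\mathcal H_{\le d}$,*

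$$\langle Eg,Ef\rangle=\langle g,f\rangle+O(d^2/N)\|g\|\|f\|.$$

*Proof.* A polynomial of bidegree $(p,q)$ can be written as $f=\mathrm{tr}[F\,(A^{\otimes p}\otimes(B^T)^{\otimes q})]$, with $F$ commuting with $S_p\times S_q$. Its squared norm is $p!q!N^{-p-q}\,\mathrm{tr}F^\dagger F$. It lies in $\mathcal H$ exactly when the ranges of $F$ and $F^\dagger$ are traceless.

By Fact 2, such an $F$ equals $\bigoplus F_{\lambda\mu}\otimes\mathbb I$, and each summand evaluates to a matrix coefficient of $\mathcal V_{\lambda\mu}$. These representations are inequivalent. Their highest weights have $\ell_1$ norm $p+q$, so they do not occur in lower degree. This proves the first claim.

By Schur orthogonality, on the summand $(\lambda,\mu)$,

$$\frac{\|Ef\|^2}{\|f\|^2}=\frac{s_\lambda s_\mu N^{p+q}}{p!\,q!\,\dim\mathcal V_{\lambda\mu}}.$$

Put $h_{ij}=N+1-i-j$. Weyl's dimension formula gives

$$\dim\mathcal V_{\lambda\mu}=\dim\mathcal V_{\lambda\emptyset}\,\dim\mathcal V_{\mu\emptyset}\prod_{i,j}\Big(1-\frac{\lambda_i\mu_j}{(h_{ij}+\lambda_i)(h_{ij}+\mu_j)}\Big),$$

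where $i$ and $j$ run over the nonzero rows of $\lambda$ and $\mu$. The product is $1-O(pq/N^2)$. The hook-content formula gives $\dim\mathcal V_{\lambda\emptyset}=(s_\lambda N^p/p!)(1+O(p^2/N))$. Hence the ratio is $1+O(d^2/N)$ on every summand. ∎

**Lemma 3 (Path recording).** *Let an algorithm make $T$ queries to at most three independent Haar-random unitaries, with $T^2/\sqrt N$ smaller than a suitable constant. Give each unitary $U$ its own variables $A,B$, and replace*

$$U,\ U^\dagger,\ U^T,\ \bar U\quad\text{by}\quad V(A,B),\ V(B,A),\ V(A^T,B^T),\ V(B^T,A^T).$$

*Start from the constant polynomial and trace out $\mathcal F$ at the end. The result is within $O(T^2/\sqrt N)$ of the true average state in trace norm.*

*Proof.* By deferring measurements, we may take the algorithm to be unitary. Consider first a single $U$, and write $V=V(A,B)$. Let $f$ and $g$ have components in $\mathcal H_{\le d}$ and $\mathcal H_{\le d+1}$ respectively.

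We have $UEf=EAf$ and $U^\dagger Eg=EBg$. In $\langle Eg,UEf\rangle$, homogeneous parts of $f$ and $g$ whose degrees differ by two or more contribute nothing, by Lemma 2. Parts of equal degree contribute nothing, by the symmetry $U\mapsto-U$. When the degrees differ by one, we may insert $\Pi$, because $\mathcal I$ evaluates to lower degree. Therefore

$$\begin{aligned}\langle Eg,UEf\rangle&=\langle Eg,E\Pi Af\rangle+\langle E\Pi Bg,Ef\rangle\\&=\langle g,(A+B^*)f\rangle+O(d^2/N)\|g\|\|f\|.\end{aligned}$$

The components of $ABB^*f$ and $BAA^*g$ lie in $\mathcal I$. Hence $\langle g,(A+B^*)f\rangle=\langle g,\Pi Vf\rangle$. Applying Lemma 2 again,

$$\langle Eg,\ UEf-E\Pi Vf\rangle=O(d^2/N)\|g\|\|f\|.$$

The function $UEf-E\Pi Vf$ itself has the form $Eg$ for some such $g$, so

$$\|UEf-E\Pi Vf\|=O(d^2/N)\|f\|.\tag{A3}$$

Since $U$ is unitary, this gives $\|\Pi Vf\|\ge(1-O(d^2/N))\|f\|$. Combining with (A2),

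$$\|Vf-\Pi Vf\|=O(d/\sqrt N)\|f\|.\tag{A4}$$

Exchanging $A$ and $B$, or transposing both, preserves $\mathcal I$ and the inner product. So (A3) and (A4) hold for all four kinds of query, and blockwise for controlled queries.

Now let $f_T$ be the final state when each replaced query is followed by $\Pi$. The true final state, viewed as a function of $U$, purifies the true average state.

- By (A3), this purification is within $O(T^3/N)$ of $Ef_T$.
- By Lemma 2, the reduced states of $Ef_T$ and $f_T$ differ by $O(T^2/N)$.
- By (A2) and (A4), dropping the projectors changes $f_T$ by $O(T^2/\sqrt N)$.

This proves the claim for one unitary. Of the operations between queries, the argument used only that the product of their norms is $O(1)$. By (A2), we can therefore replace several unitaries one after another. ∎

## B. Hidden relations among random unitaries

### 1. Representing a triangle

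Let $G_1,G_2,G_3$ be independent Haar-random unitaries, with variables $(A_j,B_j)$. We describe queries to $G_jG_k^\dagger$ using six other matrix variables $Z_{jk}$, $j\ne k$. Let $J$ be the substitution

$$Z_{jk}\longmapsto A_jB_k.$$

**Lemma 4.** *On polynomials of degree at most $d$, $\|J^*J-1\|=O(d^2/N)$.*

*Proof.* Regard the $Z_{jk}$ as the off-diagonal blocks of a $3N\times3N$ matrix $\mathbf Z$. Then $J$ substitutes $\mathbf{AB}$ for $\mathbf Z$, where $\mathbf A$ is $3N\times N$ and $\mathbf B$ is $N\times3N$. Different degrees remain orthogonal under $J$.

In degree $s$, write $f=\mathrm{tr}(F\mathbf Z^{\otimes s})$ with $F$ commuting with $S_s$. Wick's formula gives

$$\|f\|^2=\frac{s!}{N^s}\mathrm{tr}F^\dagger F,\qquad\|Jf\|^2=\frac{s!}{N^s}\sum_{\pi\in S_s}N^{\mathrm{cyc}(\pi)-s}\,\mathrm{tr}(F^\dagger F\pi).$$

Here $\pi$ is the relative permutation of the pairings of $\mathbf A$ and of $\mathbf B$. Each of its cycles contributes one free inner index.

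The identity permutation contributes $\|f\|^2$. For the others, use $|\mathrm{tr}(F^\dagger F\pi)|\le\mathrm{tr}F^\dagger F$ and

$$\sum_\pi N^{\mathrm{cyc}(\pi)-s}=\prod_{i<s}(1+i/N)=1+O(s^2/N).\qquad∎$$

For $\{i,j,k\}=\{1,2,3\}$, define

$$\Theta_k=1-\sum_{l\ne k}Z_{kl}Z_{kl}^*,\qquad W_{jk}=Z_{jk}\Theta_k+\Theta_jZ_{kj}^*+Z_{ji}Z_{ki}^*.$$

**Lemma 5.** $V(A_j,B_j)\,V(B_k,A_k)\,J\approx J\,W_{jk}$.

*Proof.* The definition of $J$ and the chain rule give the exact identities

$$A_jB_kJ=JZ_{jk},\qquad A_k^*J=\sum_{l\ne k}B_lJZ_{kl}^*.$$

Together they imply $(1-A_kA_k^*)J=J\Theta_k$. Since $B_k^*B_l\approx0$ for $l\ne k$, equation (A1) yields

$$V(B_k,A_k)J\approx B_kJ\Theta_k+B_jJZ_{kj}^*+B_iJZ_{ki}^*.$$

Lemma 1 also gives

$$V(A_j,B_j)B_l\approx\begin{cases}A_jB_l,&l\ne j,\\1-A_jA_j^*,&l=j.\end{cases}$$

Apply this to the three terms and use the exact identities again. Lemmas 1 and 4 bound all intermediate norms by $O(1)$. ∎

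Subtracting (A1) from the definition of $W_{jk}$,

$$W_{jk}-V(Z_{jk},Z_{kj})=(Z_{ji}-Z_{jk}Z_{ki})Z_{ki}^*-Z_{ji}Z_{ji}^*Z_{kj}^*.$$

Hence, for $\deg h\le d$,

$$\|(W_{jk}-V(Z_{jk},Z_{kj}))h\|=O\big(\|Z_{ki}^*h\|+\|Z_{ji}^*Z_{kj}^*h\|\big).\tag{B1}$$

### 2. A query rarely meets the key

**Lemma 6.** *Let $K_\kappa$ be unitaries with $\|\mathbb E_\kappa|K_\kappa\rangle\!\rangle\langle\!\langle K_\kappa|\|\le\gamma$. Let the matrix variable $Z$ and the state $g$ be independent of $\kappa$, with $\deg g\le d$. Then*

$$\mathbb E_\kappa\|Z^*K_\kappa g\|^2\le(\gamma+d/N)\|g\|^2.$$

*The same bound holds with $K_\kappa^\dagger$, $K_\kappa^T$ or $\bar K_\kappa$ in place of $K_\kappa$.*

*Proof.* Let $p_\kappa$ be the law of $\kappa$. Define $\Phi g=(\sqrt{p_\kappa}\,Z^*K_\kappa g)_\kappa$ on polynomials of degree at most $d$. By Lemma 1, the $(\kappa,\kappa')$ block of $\Phi\Phi^*$ is

$$\sqrt{p_\kappa p_{\kappa'}}\;\tau(K_\kappa K_{\kappa'}^\dagger)$$

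plus an operator of norm at most $\sqrt{p_\kappa p_{\kappa'}}\,d/N$.

The scalar part is a Gram matrix with the same nonzero spectrum as $\mathbb E_\kappa|K_\kappa\rangle\!\rangle\langle\!\langle K_\kappa|$. The remainder has norm at most $d/N$, since $\sum_\kappa p_\kappa=1$. So $\|\Phi\|^2\le\gamma+d/N$.

Taking adjoints, transposes or conjugates of the keys either fixes or transposes the Gram matrix. ∎

### 3. Proof of Theorem 4

We may assume that $T^2/\sqrt N$ is small, since otherwise the bound is trivial. Indices are taken modulo 3. The constrained distribution is generated by

$$U_j=K_j^\dagger G_jG_{j+1}^\dagger.$$

Apply Lemma 3 to both experiments. In the independent experiment, give $U_j$ the variables $(L_j,R_j)$, and let $f_0,\dots,f_T$ be the states just before each query and at the end. These do not depend on $\kappa$. In the constrained experiment, give $G_j$ the variables $(A_j,B_j)$, and let $h_\kappa$ be the final state.

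For each $\kappa$, make the unitary change of coordinates

$$Z_{j,j+1}=K_jL_j,\qquad Z_{j+1,j}=R_jK_j^\dagger,$$

and let $J_\kappa$ be the resulting substitution $J$. This step needs three unitaries. With only two, $Z_{12}$ would have to equal both $K_1L_1$ and $R_2K_2^\dagger$.

From (A1),

$$V(L_j,R_j)=K_j^\dagger\,V(Z_{j,j+1},Z_{j+1,j}).$$

By Lemma 5, a constrained query to $U_j$ acts on $J_\kappa f$ as $J_\kappa K_j^\dagger W_{j,j+1}f$, up to an error $O(T/N)\|f\|$. A constrained query to $U_j^\dagger$ acts as $J_\kappa W_{j+1,j}K_jf$, with the same error.

Compare these with $J_\kappa$ applied after the corresponding independent query. By (B1) and Lemma 4, the differences are at most a constant times

$$\begin{aligned}U_j:&\quad\|L_{j+1}^*K_{j+1}^\dagger f\|+\|R_{j-1}^*K_j\,R_j^*f\|,\\U_j^\dagger:&\quad\|R_{j-1}^*K_jf\|+\|L_{j+1}^*K_{j+1}^\dagger\,L_j^*f\|.\end{aligned}$$

When $f$ is independent of $\kappa$, each of the four terms contains exactly one key, applied to a vector independent of $\kappa$. By Lemma 6, the mean squared error of one query is $O(\gamma+T/N)\|f\|^2$.

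For queries to $\bar U_j$ and $U_j^T$, repeat the calculation with

$$(L_j,R_j,A_j,B_j,K_j,Z_{jk})\quad\text{replaced by}\quad(R_j^T,L_j^T,B_j^T,A_j^T,\bar K_j,Z_{kj}^T).$$

This defines the same map $J_\kappa$, because $Z_{kj}^T\mapsto B_j^TA_k^T$. For controlled queries, squared errors add over the orthogonal control branches, so the same bound holds.

The map $J_\kappa$ commutes with the algorithm's own gates and fixes the initial state. By (A2), later queries amplify an error by at most $(1+O(T/N))^{2T}=O(1)$. Summing over the queries,

$$\mathbb E_\kappa\|h_\kappa-J_\kappa f_T\|=O\big(T\sqrt{\gamma+T/N}\big).$$

Finally, $J_\kappa$ acts only on the Fock register. By Lemma 4, the reduced states of $J_\kappa f_T$ and $f_T$ differ by $O(T^2/N)$. Adding the errors from Lemma 3 gives $O(T\sqrt\gamma+T^2/\sqrt N)$. ∎

### 4. Longer cycles

Let $\mathbf Q=(Q_1,\dots,Q_m)$ be Pauli strings in dimension $N\ge2$, and let $z$ be a phase. The *null* distribution draws $U_1,\dots,U_m$ independently from Haar measure. The distribution *planted at* $(\mathbf Q,z)$ instead determines $U_m$ by

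$$Q_1U_1\cdots Q_mU_m=z\mathbb I.\tag{B2}$$

Under it, any $m-1$ of the unitaries are independent and Haar-random.

Call a random tuple *$p$-spread* if the slots can be divided into three nonempty intervals such that its restriction to each interval takes every value with probability at most $p$.

**Lemma 7.** *Let $\mathbf Q$ be $p$-spread, and let $z$ be any function of $\mathbf Q$. The final states of a $T$-query algorithm under the planted and null distributions satisfy*

$$\mathbb E_{\mathbf Q}\|\rho_{\mathbf Q,z}-\rho_0\|_1=O\big(T\sqrt p+T^2/\sqrt N\big).$$

*Proof.* For each of the three intervals $[a,b]$, form the key $K=Q_aU_a\cdots U_{b-1}Q_b$. Absorb $\bar z$ into the first key, which does not affect $\gamma$.

The $m-3$ unitaries inside the keys are independent and Haar-random in both experiments. Condition on them. Then (B2) is the relation of Theorem 4 among the remaining three unitaries, and it remains to bound $\gamma$ on average.

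Let $K,K'$ come from two different values of the tuple on $[a,b]$, which first differ at slot $l$. If $l=b$, then $\tau(K^\dagger K')=0$. Otherwise

$$\tau(K^\dagger K')=\tau(U_l^\dagger Q_lQ_l'U_l\,Y),$$

with $Y$ a unitary independent of $U_l$. Conjugation acts irreducibly on traceless matrices, so Schur's lemma gives $\mathbb E|\tau(K^\dagger K')|^2\le1/(N^2-1)$.

Consider the probability-weighted Gram matrix of the keys, indexed by the distinct values on $[a,b]$. Its diagonal entries are at most $p$. Its off-diagonal part has expected squared Frobenius norm at most $1/(N^2-1)$. Hence $\mathbb E\gamma\le p+3/\sqrt{N^2-1}$. Theorem 4, convexity of the trace norm and Jensen's inequality complete the proof. ∎

## C. Lower bounds for arbitrary lists

Implied constants in this appendix depend only on $m$. We call a list $p$-spread if a uniformly random member is.

### 1. Finding three unpredictable intervals

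**Lemma 8.** *Every list has a nonempty $O(\nu^{-1/3})$-spread sublist.*

*Proof.* Take a packing $S_0$ of size $\nu$ and put $\ell=(\nu/m^2)^{1/3}$. We may assume $\ell\ge1$, since every list is $1$-spread.

Call an interval *common* for $\mathbf P\in S_0$ if at least $\nu/\ell$ members of $S_0$ agree with $\mathbf P$ on it, and *rare* otherwise. The empty interval is common. On any given interval, at most $\ell$ different values are common.

Call $\mathbf P$ *exceptional* if, for some $i<j$, the intervals $[1,i-1]$, $[i+1,j-1]$ and $[j+1,m]$ are all common for it. A member of a packing is determined by its entries outside any two slots. So at most $\binom m2\ell^3\le\nu/2$ members are exceptional.

Suppose $\mathbf P$ is not exceptional. Testing the pair $(m-1,m)$ shows that $[1,m-2]$ is rare, so there is a least $i\le m-2$ with $[1,i]$ rare. Testing the pair $(i,m)$ shows that $[i+1,m-1]$ is rare, so there is a least $j\le m-1$ with $[i+1,j]$ rare. By minimality, $[1,i-1]$ and $[i+1,j-1]$ are common. Hence $[j+1,m]$ is rare too.

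At least $\nu/m^2$ non-exceptional members produce the same pair $(i,j)$. They form an $(m^2/\ell)$-spread list. ∎

### 2. The hard Hamiltonians

Call the first $2m$ qubits the *clock*, and put $N=2^{n-2m}$. For $c\in\mathbb F_2^{2m}$, let $X^c|v\rangle=|v+c\rangle$.

**Lemma 9.** *Let $n\ge3m$. For any list there are a Clifford unitary and nonzero $c_1,\dots,c_m\in\mathbb F_2^{2m}$ with the following property. After conjugation by the Clifford, at least a fraction $2^{-7m^2}$ of the tuples satisfy $P_j=\pm X^{c_j}\otimes Q_j$ for all $j$, for some Pauli strings $Q_j$.*

*Proof.* Identify Pauli strings with vectors in the symplectic space $\mathbb F_2^{2n}$. The entries of a tuple span a subspace $\mathcal W$ of dimension $r\le m$. By Witt's extension theorem, a uniformly random Clifford restricts to a uniformly random injective form-preserving map on $\mathcal W$.

We count such maps into $\mathbb F_2^{2k}$ for $k\ge m$. The image of the $i$th basis vector must satisfy $i-1$ independent linear equations and avoid $2^{i-1}$ vectors. The count therefore lies between $2^{-r}\prod_{i=1}^r2^{2k-i+1}$ and $\prod_{i=1}^r2^{2k-i+1}$.

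Fix an injective linear map from $\mathcal W$ to the strings $X^c$ on the clock. These strings commute. Pairing this map with any injective form-preserving map into the other $n-2m$ qubits therefore gives an injective form-preserving map into all $n$ qubits.

So with probability at least $2^{-r-4mr}\ge2^{-5m^2}$, every entry of the tuple acquires a clock part $X^{c_j}$ with $c_j\ne0$. Some Clifford achieves this for a fraction $2^{-5m^2}$ of the list. Take the most frequent of the at most $2^{2m^2}$ values of $(c_1,\dots,c_m)$. ∎

Conjugating $H$ by a known unitary costs no queries, and the signs change each correlator only by a known sign. We may therefore assume $P_j=X^{c_j}\otimes Q_j$ on the sublist given by Lemma 9.

The span of the $c_j$ has at least $2^m$ cosets. Choose $v_1,\dots,v_m$ in distinct cosets and put $u_j=v_j+c_j$. These $2m$ clock states are distinct. Define

$$H=\omega\sum_{j=1}^m\Big(|u_j\rangle\langle v_{j+1}|\otimes U_j+|v_{j+1}\rangle\langle u_j|\otimes U_j^\dagger\Big).\tag{C1}$$

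For $\Delta\ne0$, the long-run average of $\log|\sin\omega\Delta|$ over $\omega$ is $-\log2$. We can thus fix $\omega$ with $\prod_k|\sin\omega\Delta_k|\ge3^{-m}$.

Let $\Lambda$ apply $U_j$ when the clock is in state $u_j$, and the identity on all other clock states. Then $H=\Lambda(h\otimes\mathbb I)\Lambda^\dagger$ for a known real symmetric matrix $h$. Consequently

$$e^{-iHs}=\Lambda(e^{-ihs}\otimes\mathbb I)\Lambda^\dagger,\qquad e^{-iH^Ts}=\bar\Lambda(e^{-ihs}\otimes\mathbb I)\Lambda^T.\tag{C2}$$

Every query to the dynamics thus costs two queries to the $U_j$, whatever the value of $s$.

**Lemma 10.** *Let $y_{\mathbf P}$ be the mean of $C_{\mathbf P}$ under the null distribution. If $P_j=X^{c_j}\otimes Q_j$ for all $j$, there is a phase $z$ such that planting at $(\mathbf Q,z)$ gives*

$$|\mathbb E\,C_{\mathbf P}-y_{\mathbf P}|\ge12^{-m}.$$

*Proof.* Take independent uniform phases $z_j$ and independent Haar-random $G_j$, and set

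$$U_j=z_jQ_jG_jG_{j+1}^\dagger,\qquad z=z_1\cdots z_m.$$

Conditional on $z$, this is the distribution planted at $(\mathbf Q,z)$. Since $\mathbb E\bar z=0$, it suffices to prove $|\mathbb E[\bar zC_{\mathbf P}]|\ge12^{-m}$.

Expand (1) as $4^{-m}$ times a sum over closed paths of the clock. Each of the $m$ evolution factors contributes at most one letter $U_j^{\pm1}$. A term of $\bar zC_{\mathbf P}$ survives the phase average only if each $U_j$ has net exponent 1. So every factor contributes a letter, each $U_j$ occurs exactly once, and no inverse occurs.

In the $k$th evolution factor, the letter $U_j$ comes from the term

$$-i\sin(\omega\Delta_k)\,|u_j\rangle\langle v_{j+1}|\otimes U_j.$$

The next Pauli keeps $v_{j+1}$ in its coset, and among $u_1,\dots,u_m$ only $u_{j+1}$ lies in that coset. The next letter must therefore be $U_{j+1}$.

Hence there is at most one surviving path for each cyclic shift $r$, and the path with $r=0$ exists. All of these paths have the same coefficient $4^{-m}\prod_k(-i\sin\omega\Delta_k)$. The remaining factor is

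$$\begin{aligned}\mathbb E\,\bar z\,\tau\Big(\prod_kQ_kU_{k+r}\Big)&=\mathbb E\,\tau\Big(\prod_kG_{k+r}^\dagger Q_kQ_{k+r}G_{k+r}\Big)\\&=\prod_k\tau(Q_kQ_{k+r}).\end{aligned}$$

This is 0 or 1, and it is 1 for $r=0$. There is no cancellation, so the total has modulus at least $4^{-m}3^{-m}$. ∎

### 3. Proof of Theorem 2

Start with a $p$-spread sublist. For the first claim, Lemma 8 gives $p=O(\nu^{-1/3})$. For the second, choose three intervals each containing one of the three given slots, which gives $p=1/r$.

Apply Lemma 9 to this sublist and call the result $S'$. The associated tuples $\mathbf Q$ are $O(p)$-spread. Use the Hamiltonian (C1), and take the null means $y_{\mathbf P}$, $\mathbf P\in S$, as the predictions.

By (1) and (C2), every correlator is $O(N^{-1/2})$-Lipschitz as a function of $U_1,\dots,U_m$. Under a planted distribution, the same holds as a function of $U_1,\dots,U_{m-1}$. Apply Fact 3 to the real and imaginary parts. Each correlator deviates from its mean by more than $\epsilon$ with probability at most $4\exp(-\Omega(N^2\epsilon^2))$.

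Since $M\le4^{nm}$, the following hold for large $n$.

- Under the null distribution, all predictions are within $\epsilon$ with probability at least $0.99$.
- For $\mathbf P\in S'$, plant at $(\mathbf Q,z)$ with the phase from Lemma 10. Then $|C_{\mathbf P}-y_{\mathbf P}|\ge12^{-m}-\epsilon\ge4\epsilon$ with probability at least $0.99$.

A correct certifier therefore has $\|\rho_{\mathbf Q,z}-\rho_0\|_1\ge1/2$ for every $\mathbf P\in S'$. If it makes $T$ queries, then (C2) and Lemma 7 give

$$\tfrac12\le O\big(T\sqrt p+T^2/\sqrt N\big).$$

Hence $T=\Omega(\min\{p^{-1/2},2^{n/4}\})$, which proves both claims. ∎

## D. Lower bound for second-order OTOCs

*Proof of Theorem 3.* Either at least half of the $M$ strings commute with $O$, or at least half anticommute with it. Keep that half.

Conjugate by a uniformly random Clifford that takes $O$ to $\sigma_1^z$. Signs can be ignored, since $P$ appears four times. Each $P$ becomes uniform among the strings other than $\mathbb I$ and $\sigma_1^z$ that have the same commutation relation with $\sigma_1^z$.

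Use the first three qubits as the clock, so that $N=2^{n-3}$. Put $P_0=\sigma_2^x$ in the commuting case and $P_0=\sigma_1^x\sigma_2^x$ in the anticommuting case. Each string has the form $P_0\otimes Q$ with probability at least $1/32$. Fix a Clifford for which at least $M/64$ strings have this form.

Let $F_0=\sigma_1^x\,\mathrm{SWAP}_{23}$. Applying $P_0$ and $F_0$ alternately, starting from $000$, traverses all eight clock states in a cycle:

$$\begin{aligned}P_0=\sigma_2^x:&\quad000,\ 010,\ 101,\ 111,\ 011,\ 001,\ 110,\ 100;\\P_0=\sigma_1^x\sigma_2^x:&\quad000,\ 110,\ 001,\ 111,\ 011,\ 101,\ 010,\ 100.\end{aligned}$$

Name these states $v_1,u_1,\dots,v_4,u_4$. Then $P_0$ exchanges $v_j$ with $u_j$, and $F_0$ exchanges $u_j$ with $v_{j+1}$. With $\Lambda$ defined as in Appendix C, put

$$F=\Lambda(F_0\otimes\mathbb I)\Lambda^\dagger,\qquad H=\frac{\pi}{2t}\cdot\frac{O+F}{\sqrt2}.$$

Since $\Lambda$ commutes with $O$, equation (C2) applies to this Hamiltonian too. The operators $O$ and $F$ are anticommuting Hermitian unitaries. Hence $e^{-iHt}=-i(O+F)/\sqrt2$, and $O(t)=F$.

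For $P=P_0\otimes Q$,

$$PF=\sum_{j=1}^4\Big(|v_j\rangle\langle v_{j+1}|\otimes QU_j+|u_{j+1}\rangle\langle u_j|\otimes QU_j^\dagger\Big).$$

Its fourth power is block diagonal, and each block is conjugate to $QU_1QU_2QU_3QU_4$ or to its inverse. Planting at $\mathbf Q=(Q,Q,Q,Q)$ with $z=\pm1$ therefore gives

$$\tau\big((O(t)P)^4\big)=z$$

exactly.

An estimate with error less than 1 reveals $z$. So for every such $P$, the states kept by the learner satisfy $\|\rho_{\mathbf Q,1}-\rho_{\mathbf Q,-1}\|_1\ge2/3$.

For a uniformly random such $P$, the tuple $\mathbf Q$ is $(64/M)$-spread. Apply Lemma 7 to each sign and use the triangle inequality:

$$\tfrac23\le O\big(T/\sqrt M+T^2/2^{n/2}\big).$$

This gives $T=\Omega(\min\{\sqrt M,2^{n/4}\})$. ∎
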